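\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\CKD}{\mathrm{CKD}}
\newcommand{\est}{\widehat{\mathrm{CKD}}{}^2}
\newcommand{\sanc}{S_{\mathrm{sanc}}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Centered Kernel Distance:\\
A Short Proof of the Dimension-Free Variance Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Centered Kernel Distance (CKD) compares two neural representations.
Xiong, Harvey, Zavatone-Veth and Williams recently bounded the variance of an
unbiased estimator of its square when both stimuli and neurons are sampled.
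Their bound is free of the stimulus dimension and improves as the
representations approach each other. We give a short, elementary proof of their
theorem under the same assumptions. The estimator is an average of products of
two numbers which, given the stimuli, are independent and have the same mean.
The bound then follows from Jensen's inequality and the law of total variance.
The argument also lowers the absolute constant from $2^{16}$ to $144$ and
removes the number of stimuli from the second-order term.
\end{abstract}

\section{Introduction}

Scores such as centered kernel alignment \citep{kornblith2019} are widely used
to compare representations in brains and artificial networks. An experiment
computes them from finitely many stimuli and finitely many neurons, and each
limitation introduces error. For the underlying Hilbert--Schmidt Independence
Criterion (HSIC), \citet{song2012} removed the bias due to sampling stimuli, and
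\citet{chun2025a} removed the bias due to sampling neurons.

\citet{xiong2026} combined these corrections into an unbiased estimator of the
squared \textbf{Centered Kernel Distance (CKD)}. Their main result (Theorem~3.1)
says that with $M$ stimuli, and $N_X$ and $N_Y$ neurons from the two systems,
its variance is $O(\CKD^2\epsilon+\epsilon^2)$, where
$\epsilon=1/M+1/N_X+1/N_Y$. Their proof, the only earlier one we know of,
expands the variance over all the ways in which two terms of the estimator can
share neurons and stimuli. Is there a more direct reason for the form of the
bound?

Here we trace it to a fact about two real random variables. If $A$ and $B$ are
independent, each with mean $\delta$ and variance at most $v$, then
\begin{equation}\label{eq:product}
\Var[AB]=\E[A^2]\,\E[B^2]-\delta^4\le(\delta^2+v)^2-\delta^4=2v\delta^2+v^2 .
\end{equation}
The two terms on the right become $\CKD^2\epsilon$ and $\epsilon^2$. This has
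the following consequences:
\begin{itemize}
\item We obtain the full theorem without decomposing the variance of a
U-statistic. The proof is self-contained and takes about a page
(Appendix~\ref{app:proof}).
\item The absolute constant is $144$, where the original proof gives $2^{16}$.
\item The term $\epsilon^2$ can be replaced by $(1/N_X+1/N_Y)^2$.
\end{itemize}

\section{Problem Setup and Background}

\subsection{Sampling model}

We use the model of \citet{xiong2026}. A neuron is a real function of the
input, called its tuning curve. We draw neurons
$f_1,\dots,f_{N_X}\sim\mathcal F$ from system $X$, neurons
$g_1,\dots,g_{N_Y}\sim\mathcal G$ from system $Y$, and inputs
$u_1,\dots,u_M\sim P$, all independently. The data are the response vectors
$x_n=(f_n(u_i))_{i\le M}$ and $y_n=(g_n(u_i))_{i\le M}$. We take $M\ge4$ and
$N_X,N_Y\ge2$, which is exactly the range in which the estimator below is
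defined. With $\bar f=\E_{u\sim P}[f(u)]$, and likewise $\bar g$, the moment
assumption is
\begin{equation}\label{eq:q}
q=\max\Big\{\sup_u\E_{f\sim\mathcal F}\big[(f(u)-\bar f)^4\big],\
\sup_u\E_{g\sim\mathcal G}\big[(g(u)-\bar g)^4\big]\Big\}<\infty .
\end{equation}
Inputs always range over the support of $P$.

\subsection{Centered Kernel Distance and its estimator}

The centered kernel of system $X$ is
$\bar k(u,u')=\E_f[(f(u)-\bar f)(f(u')-\bar f)]$, and $\bar h$ is defined in the
same way for system $Y$. The quantity to be estimated is
\begin{equation}
\CKD^2=\E_{u,u'\sim P}\big[(\bar k-\bar h)(u,u')^2\big],
\end{equation}
with $u$ and $u'$ independent. For symmetric $M\times M$ matrices $K$ and $H$,
the HSIC estimator of \citet{song2012} is the bilinear form
\begin{equation}\label{eq:S}
S(K,H)=\frac{(M-4)!}{M!}\sum_{i,j,\ell,p\ \text{distinct}}
K_{i\ell}\,(H_{i\ell}-H_{ip}-H_{j\ell}+H_{jp}).
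\end{equation}
It is often written as a matrix formula; Appendix~\ref{app:matrix} recalls why
the two expressions agree. Put $\widehat K=N_X^{-1}\sum_nx_nx_n^\top$ and
$\widehat H=N_Y^{-1}\sum_ny_ny_n^\top$. The estimator of \citet{xiong2026} is
\begin{equation}\label{eq:est}
\est=\sanc(X)+\sanc(Y)-2S(\widehat K,\widehat H),
\end{equation}
where the stimulus-and-neuron-corrected term of \citet{chun2025a} is
\[
\sanc(X)=\frac1{N_X(N_X-1)}\sum_{n\ne n'}S(x_nx_n^\top,\,x_{n'}x_{n'}^\top),
\]
and likewise for $\sanc(Y)$.

\subsection{Averaging and sample splitting}

For square-integrable $Z_1,\dots,Z_r$, however dependent, Jensen's inequality
applied to the centered variables gives
\begin{equation}\label{eq:jensen}
\Var\Big[\frac1r\sum_{i=1}^r Z_i\Big]\le\frac1r\sum_{i=1}^r\Var[Z_i].
\end{equation}
We combine this with three known devices. \citet[Section~5]{hoeffding1963} wrote
a U-statistic as an average, over permutations, of a statistic computed on
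disjoint blocks, and transferred bounds by convexity. We treat the inputs in
this way. \citet{kimramdas2024} and \citet{shekhar2022} multiplied estimates
from two halves of a sample, and \citet[Appendix~E.1.2]{shekhar2023} bounded the
variance of such a product by a Hilbert-space version of \eqref{eq:product}. We
treat the neurons in this way. Finally, distance covariance and HSIC can be
written using products of four-point contrasts \citep{bergsma2014,kim2022},
which lets us work with scalars. Our contribution is to combine these devices so
that the two sampling axes separate.

Both axes were also sampled by \citet[Theorem~1]{chun2025b}, who obtained a
variance bound of order $1/M+1/N$ for estimates of the spectral moments of one
system. That bound does not address the faster rate that appears when two
systems are close.

\section{The variance of \texorpdfstring{$\est$}{the CKD estimator} has a dimension-free bound}

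Write $\eta=1/N_X+1/N_Y$, so that $\epsilon=1/M+\eta$.

\begin{theorem}[Variance bound, Appendix~\ref{app:proof}]\label{th:main}
The estimator \eqref{eq:est} is unbiased for $\CKD^2$, and
\begin{equation}\label{eq:main}
\Var\big[\est\big]\le q\,\CKD^2\Big(\frac{112}{M}+24\,\eta\Big)+144\,q^2\eta^2 .
\end{equation}
In particular, if $q>0$, then
\begin{equation}\label{eq:original}
\Var\big[\est\big]<144\max(q,q^2)\,\big(\CKD^2\epsilon+\epsilon^2\big).
\end{equation}
\end{theorem}

Inequality \eqref{eq:original} is Theorem~3.1 of \citet{xiong2026}, with
absolute constant $c=144$. (If $q=0$, both sides vanish.) For the proof, we show
that $\est$ has no more variance than a cruder estimator that uses disjoint
blocks of inputs and two halves of each neural population. We then apply
\eqref{eq:product} to the cruder estimator.

\paragraph{Comparison with the original proof.}
\citet[Appendices~B and~C]{xiong2026} build a symmetrized three-sample kernel of
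degree $(2,2,4)$ and expand the variance over $3\times3\times5$ overlap patterns
with hypergeometric weights. They compute and bound the three first-order
projections. For the other patterns they prove a shift-invariance lemma, bound
the second moment of the kernel, and estimate the probability of a multiple
overlap by factorial moments. None of these steps is needed here. Inequality
\eqref{eq:jensen} accounts for all overlaps at once, and shift invariance is
automatic because we use only differences of responses.

\paragraph{The role of the stimuli.}
In \eqref{eq:main}, $M$ occurs only in a term proportional to $\CKD^2$. Hence,
when $\CKD=0$, the variance is at most $144q^2\eta^2$ even with just four
stimuli.

\section{Discussion}

Each term of \eqref{eq:main} has a simple origin. With infinitely many neurons,
one would be averaging a variable with values in $[0,16q]$ and mean $\CKD^2$
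over independent blocks of stimuli, at a cost of order $q\,\CKD^2/M$. That
variable is a square. Estimating it from finitely many neurons, by a product of
two independent estimates, adds the two terms of \eqref{eq:product}. The
argument uses no structure of the input space, so dimension can enter only
through $q$.

\paragraph{Limitations.}
Blocking and halving lose constant factors. The original proof ends with the
explicit bound $16q\,\CKD^2\epsilon+2^{16}q^2\epsilon^2$, whose first-order
coefficient is smaller than ours, so neither explicit bound dominates the other.
We do not revisit the separate results of \citet{xiong2026} on trial-to-trial
noise or metric repair.

\begin{thebibliography}{99}

\bibitem[Bergsma and Dassios(2014)]{bergsma2014}
W.~Bergsma and A.~Dassios.
A consistent test of independence based on a sign covariance related to
Kendall's tau. \emph{Bernoulli}, 20(2), 2014. arXiv:1007.4259.

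\bibitem[Chun et~al.(2025a)]{chun2025a}
C.~Chun, A.~Canatar, S.~Chung, and D.~D. Lee.
Estimating neural representation alignment from sparsely sampled inputs and
features. arXiv:2502.15104, 2025a.

\bibitem[Chun et~al.(2025b)]{chun2025b}
C.~Chun, S.~Chung, and D.~D. Lee.
Estimating the spectral moments of the kernel integral operator from finite
sample matrices. In \emph{AISTATS}, 2025b. arXiv:2410.17998.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Kim et~al.(2022)]{kim2022}
I.~Kim, S.~Balakrishnan, and L.~Wasserman.
Minimax optimality of permutation tests.
\emph{Annals of Statistics}, 50(1), 2022. arXiv:2003.13208.

\bibitem[Kim and Ramdas(2024)]{kimramdas2024}
I.~Kim and A.~Ramdas.
Dimension-agnostic inference using cross U-statistics.
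\emph{Bernoulli}, 30(1), 2024.

\bibitem[Kornblith et~al.(2019)]{kornblith2019}
S.~Kornblith, M.~Norouzi, H.~Lee, and G.~Hinton.
Similarity of neural network representations revisited. In \emph{ICML}, 2019.

\bibitem[Shekhar et~al.(2022)]{shekhar2022}
S.~Shekhar, I.~Kim, and A.~Ramdas.
A permutation-free kernel two-sample test.
In \emph{NeurIPS}, 2022. arXiv:2211.14908.

\bibitem[Shekhar et~al.(2023)]{shekhar2023}
S.~Shekhar, I.~Kim, and A.~Ramdas.
A permutation-free kernel independence test.
\emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2212.09108.

\bibitem[Song et~al.(2012)]{song2012}
L.~Song, A.~Smola, A.~Gretton, J.~Bedo, and K.~Borgwardt.
Feature selection via dependence maximization.
\emph{Journal of Machine Learning Research}, 13:1393--1434, 2012.

\bibitem[Xiong et~al.(2026)]{xiong2026}
S.~Xiong, S.~Harvey, J.~A. Zavatone-Veth, and A.~H. Williams.
Centered Kernel Distance: Dimension-free error bounds for comparing neural
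representations. arXiv:2611.33447, 2026.

\bibitem[Zhang(2026)]{zhang2026}
X.~Zhang.
U-centering as subset ANOVA: edge regression and higher-order theory.
arXiv:2608.01364, 2026.

\end{thebibliography}

\appendix

\section{Variance bound on \texorpdfstring{$\est$}{the CKD estimator}}
\label{app:proof}

\subsection{A four-point contrast}

For a neuron $f$ and a quadruple of inputs $w=(u_1,u_2,u_3,u_4)$, define
\[
a_f(w)=\tfrac12\big(f(u_1)-f(u_2)\big)\big(f(u_3)-f(u_4)\big),
\qquad
\delta(w)=\E_{f\sim\mathcal F}[a_f(w)]-\E_{g\sim\mathcal G}[a_g(w)].
\]

\begin{lemma}\label{lem:contrast}
The contrast has the following properties.
\begin{enumerate}
\item[(a)] For every $w$, both $\E_f[a_f(w)^2]$ and $\E_g[a_g(w)^2]$ are at most
$4q$. Hence $\delta(w)^2\le16q$.
\item[(b)] $\E_{w\sim P^4}[\delta(w)^2]=\CKD^2$.
\item[(c)] If $x,x'$ are the response vectors of any two neurons $f,f'$, then
$S(xx^\top,x'x'^\top)$ is the average of $a_f(w)\,a_{f'}(w)$ over all
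$w=(u_i,u_j,u_\ell,u_p)$ with distinct indices.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:q} and the triangle inequality, each difference $f(u)-f(u')$
has $L^4(\mathcal F)$ norm at most $2q^{1/4}$. Cauchy--Schwarz gives
$\E_f[a_f(w)^2]\le\frac14(2q^{1/4})^4=4q$, and likewise for $g$.

(b) Subtracting $\bar f$ from $f$ does not change $a_f$. So, with
$\Delta=\bar k-\bar h$,
\[
2\delta(w)=\Delta(u_1,u_3)-\Delta(u_1,u_4)-\Delta(u_2,u_3)+\Delta(u_2,u_4).
\]
Each of the four terms has second moment $\CKD^2$. They are orthogonal, because
any two share at most one input and $\Delta$ has mean zero in either argument
when the other is fixed.

(c) The summand in \eqref{eq:S} is $2f(u_i)f(u_\ell)\,a_{f'}(w)$. Exchanging $i$
with $j$, or $\ell$ with $p$, reverses the sign of $a_{f'}(w)$. Averaging over
these exchanges preserves the sum and replaces $2f(u_i)f(u_\ell)$ by $a_f(w)$.
\end{proof}

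\subsection{Proof of Theorem~\ref{th:main}}

Form $m=\lfloor M/4\rfloor\ge M/7$ disjoint blocks of inputs,
$w_b=(u_{4b-3},\dots,u_{4b})$. Split the $N$ neurons of each system into a first
half of size $\lfloor N/2\rfloor$ and a second half of size $\lceil N/2\rceil$;
both sizes are at least $N/3$. Let
\[
A(w)=\frac1{\lfloor N_X/2\rfloor}\sum_{n\le N_X/2}a_{f_n}(w)
-\frac1{\lfloor N_Y/2\rfloor}\sum_{n\le N_Y/2}a_{g_n}(w),
\]
let $B(w)$ be the same difference of means over the second halves, and set
\[
T=\frac1m\sum_{b=1}^mA(w_b)\,B(w_b).
\]

\paragraph{Step 1: $\est$ is an average of copies of $T$.}
Fix the data, and relabel the inputs, the $X$-neurons and the $Y$-neurons by
three independent uniform permutations. Multiplying out $A(w_b)B(w_b)$ gives
four means of products of contrasts: one over $X$--$X$ pairs of neurons, one
over $Y$--$Y$ pairs, and two, with minus signs, over $X$--$Y$ pairs. No neuron
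is paired with itself, since the halves are disjoint. Relabeling makes each pair
uniform among pairs of distinct neurons of its type, and independently makes
$w_b$ uniform among quadruples with distinct indices. By
Lemma~\ref{lem:contrast}(c) and bilinearity of $S$, the average of $T$ over all
relabelings is therefore
\[
\sanc(X)+\sanc(Y)-2S(\widehat K,\widehat H)=\est .
\]
Under the sampling model, every relabeled version of $T$ has the same
distribution as $T$. Hence $\E[\est]=\E[T]$, and \eqref{eq:jensen} gives
$\Var[\est]\le\Var[T]$.

\paragraph{Step 2: the variance of $T$.}
Condition on the inputs $U=(u_1,\dots,u_M)$. Then $A(w_b)$ and $B(w_b)$ are
independent, as they use different neurons. Each has mean $\delta(w_b)$ and, by
Lemma~\ref{lem:contrast}(a), variance at most
\[
v=4q\Big(\frac3{N_X}+\frac3{N_Y}\Big)=12q\eta .
\]
Using \eqref{eq:product} within each block and \eqref{eq:jensen} across blocks,
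we get
\[
\E[T\mid U]=\frac1m\sum_{b=1}^m\delta(w_b)^2,
\qquad
\Var[T\mid U]\le\frac1m\sum_{b=1}^m\big(2v\,\delta(w_b)^2+v^2\big).
\]
The variables $\delta(w_b)^2$ are independent. By Lemma~\ref{lem:contrast}(a,b)
they lie in $[0,16q]$ and have mean $\CKD^2$, so each has variance at most
$16q\,\CKD^2$. Thus $\E[T]=\CKD^2$, and
\[
\Var[T]=\Var\big[\E[T\mid U]\big]+\E\big[\Var[T\mid U]\big]
\le\frac{16q\,\CKD^2}{m}+2v\,\CKD^2+v^2 .
\]
Substituting $m\ge M/7$ and $v=12q\eta$ proves \eqref{eq:main}. Since
$112/M+24\eta\le144\epsilon$ and $\eta<\epsilon$, inequality
\eqref{eq:original} follows. \qed

\section{The matrix form of the HSIC estimator}
\label{app:matrix}

\citet{xiong2026} use $S$ both as an average over quadruples and in the matrix
form of \citet{song2012},
\begin{equation}\label{eq:matrix}
S(K,H)=\frac1{M(M-3)}\Big[t+\frac{s}{(M-1)(M-2)}-\frac{2r}{M-2}\Big].
\end{equation}
Here $t=\Tr[\tilde K\tilde H]$, $r=\one^\top\tilde K\tilde H\one$ and
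$s=(\one^\top\tilde K\one)(\one^\top\tilde H\one)$, and a tilde sets the
diagonal to zero. For completeness we include the standard check that this
equals \eqref{eq:S} \citep[see also][Theorem~3.2]{zhang2026}. With each sum
taken over distinct values of the indices appearing in it,
\[
\sum K_{i\ell}H_{i\ell}=t,\qquad
\sum K_{i\ell}H_{ip}=\sum K_{i\ell}H_{j\ell}=r-t,\qquad
\sum K_{i\ell}H_{jp}=s-4(r-t)-2t .
\]
The sum in \eqref{eq:S} is therefore
\[
(M-2)(M-3)\,t-2(M-3)(r-t)+(s-4r+2t)=(M-1)(M-2)\,t+s-2(M-1)\,r ,
\]
and dividing by $M(M-1)(M-2)(M-3)$ gives \eqref{eq:matrix}.

\end{document}
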